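# Online Nonnegative Matrix Factorization With Multilevel Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*— Online nonnegative matrix factorization (NMF) learns an $m\times r$ basis matrix from a data stream. Guan, Tao, Luo, and Yuan proved that the objective of their OR-NMF algorithm converges almost surely. Their proof assumes a lower bound on a Hessian and gives no rate in the number $t$ of samples. This paper replaces their basis update by a multilevel finite-difference update. The resulting algorithm, OM-NMF, reads each sample once, solves $O(mr)$ nonnegative least-squares problems per sample, and stores $O(mr\log t)$ numbers. We assume i.i.d. samples with a known norm bound, and fixed $m$ and $r$. No Hessian bound, uniqueness of coefficients, or differentiability is needed. Almost surely, the objective converges to its global minimum, and the stationarity error of the current basis is $O(t^{-\gamma})$ for some $\gamma=\gamma(m,r)>1/3$. Under a local error bound, which we prove for finite datasets and globally subanalytic densities, both the objective gap and the stationarity error are $O(\log^2t/\sqrt t)$. If all samples are stored and reused, the stationarity error is $O(\sqrt{\log t/t})$ without the error bound. Two-dimensional examples show that no algorithm improves the stationarity exponent $1/2$, and that OR-NMF with exact updates guarantees no positive exponent.**

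***Index Terms*— Convergence rate, multilevel Monte Carlo, nonnegative matrix factorization (NMF), online NMF.**

## I. Introduction

Nonnegative matrix factorization [1] describes each sample as an additive combination of a few nonnegative bases. When samples arrive as a stream, the bases must be learned incrementally. The main theoretical question is how good they are after $t$ samples.

Guan *et al.* [2] proposed OR-NMF, which computes the coefficient of each sample once and fits the bases to the stored pairs. Their Theorem 1 states that the expected cost converges almost surely. Its proof treats each basis update as exact and bounds the Hessian of the fitted quadratic from below by assumption. Related algorithms approach the stationary points under nondegeneracy conditions [3]–[5]. The best published stationarity rate for online NMF that we know is $t^{-1/4}$, up to logarithms, and it requires a smooth cost [6], [7]. General variance-reduced methods are faster [8]–[10], but they require sample gradients that are Lipschitz in mean square. The NMF loss does not have this property. It can fail to be differentiable, for instance where two bases coincide.

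In this paper, we propose online multilevel NMF (OM-NMF) and strengthen the conclusion of [2, Theorem 1] to convergence with a rate. The samples are i.i.d. and bounded. Under an error bound that holds for a broad class of distributions, the rate is $t^{-1/2}$ up to logarithms, in logarithmic memory. The main new ingredient is a one-sided inequality: if a coarse search finds no descent, then finer difference quotients of the loss can fall only slightly below the coarse ones, on average over the samples. This inequality takes the place of smoothness. Our rates concern the new update, and Section V shows that they are false for the update analyzed in [2].

## II. Online Multilevel NMF

Let $m\ge2$, $r\ge1$, and $d=(m-1)r$. As in [2], let $\mathbf C$ be the set of nonnegative $m\times r$ matrices whose columns sum to one. Given i.i.d. samples $v\in\mathbb R_+^m$ with distribution $P$, we consider

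$$
f^*=\min_{W\in\mathbf C}f(W),\qquad f(W)=\mathbb E\,\ell(v,W),\qquad \ell(v,W)=\min_{h\in\mathbb R^r_+}\tfrac12\|v-Wh\|_2^2. \tag{1}
$$

We assume a known bound on the samples and rescale them so that

$$
\|v\|_2\le(8m)^{-1/2}. \tag{2}
$$

Write $x^\pm=\max\{\pm x,0\}$ and $\|D\|=\frac12\sum_{i,k}|D_{ik}|$. If the columns of $D$ sum to zero, every entry satisfies $|D_{ik}|\le\|D\|$. The set $\mathbf C$ has dimension $d$ and diameter $r$.

The stationarity error is the steepest feasible rate of descent,

$$
\sigma(W)=\limsup_{U\to W,\ U\in\mathbf C}\frac{(f(W)-f(U))^+}{\|U-W\|}. \tag{3}
$$

Where $f$ is differentiable, this is the distance from $-\nabla f(W)$ to the normal cone of $\mathbf C$, up to factors depending on $m$ and $r$.

### A. Algorithm

Choose one *pivot* entry in each column, and denote the other entries of a matrix $Z$ by $Z[1],\dots,Z[d]$. Let $B_a$ have $+1$ in position $a$, $-1$ at the pivot of the same column, and zeros elsewhere. Thus $\|B_a\|=1$.

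For a center $X\in\mathbf C$ and a size $M>0$, put $\rho=M/(2d)$ and

$$
\beta_a=\frac{\min\{X[a],\rho\}}M,\qquad V_0=X-M\sum_{a=1}^d\beta_aB_a,\qquad V_a=V_0+MB_a. \tag{4}
$$

The *cell* $\Sigma$ is the simplex with vertices $V_0,\dots,V_d$. Its difference quotients are

$$
G_a(v)=\frac{\ell(v,V_a)-\ell(v,V_0)}M\quad(a\ge1),\qquad
G_0(v)=\frac{\ell(v,X)-\ell(v,V_0)}M-\sum_{a=1}^d\beta_aG_a(v). \tag{5}
$$

For $g\in\mathbb R^{d+1}$, define

$$
\delta(g)=g_0+\sum_{a=1}^d\beta_ag_a+\max_{a\ge1}g_a^-. \tag{6}
$$

OM-NMF runs in stages $J=1,2,\dots$. Stage $J$ uses cells at levels $j=0,\dots,J$, with the parameters

$$
\begin{gathered}
M_j=m^{-1}(4d)^{-j},\qquad \epsilon=M_J,\qquad \eta=\epsilon^{2/(d+2)},\qquad \kappa=160d^2,\\
\Lambda=\log\big(2(d+1)(J+1)\epsilon^{-3}\big),\qquad N=1600(J+1)^2\kappa\Lambda\epsilon^{-2}.
\end{gathered} \tag{7}
$$

Note that $\epsilon\le1/8$. We write $\epsilon_J,\eta_J,\Lambda_J$ when the stage matters. A superscript $j$ refers to the cell at level $j$, with the convention $G^{-1}_a=\hat g_a^{-1}=0$.

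**Algorithm 1: OM-NMF**

Start from any $W\in\mathbf C$. For $J=1,2,\dots$:

1. *Screening.* Draw $\lceil\Lambda\eta^{-d}\rceil$ candidates uniformly from $\mathbf C$, one at a time. For $W$ and for each candidate, average $\ell$ over $\lceil\Lambda\eta^{-2}\rceil$ new samples. Replace $W$ by the best candidate if that candidate's average is lower by more than $2\eta$.
2. Replace $W$ by the output of Algorithm 2, and report $X_J=W$.

**Algorithm 2: Multilevel basis update**

1. Set $j=0$.
2. If $j=0$, take a largest entry of each column of $W$ as its pivot. At any level $j$, let $\Sigma^j$ be the cell with center $W$ and size $M_j$.
3. If $j>0$ and $\Sigma^j\not\subset\Sigma^{j-1}$, decrease $j$ by one and go to 2.
4. *Test.* Draw $\lceil NM_j\rceil$ new samples. Let $\hat g^j_0$ be the average of $G_0^j$. For $a\ge1$, let $\hat g^j_a$ be $\hat g_a^{j-1}$ plus the average of $G_a^j-G_a^{j-1}$.
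5. *Move.* If $\delta(\hat g^j)>3M_j$, do the following. Find $a\ge1$ minimizing $\hat g_a^j$. Set $W=V_a^j$ if this minimum is negative, and $W=V_0^j$ otherwise. Go to 2.
6. If $j<J$, increase $j$ by one and go to 2.
7. Return $W-\sum_{a:\,W[a]\le\epsilon/(2d)}W[a]B_a$.

If Algorithm 2 would exceed $(J+1)\epsilon^{-2}$ tests, it returns the current $W$ instead.

Let $W^t$ be the latest matrix reported after $t$ samples, or the initial matrix if none has been reported. Each sample is used in at most $2d+3$ nonnegative least-squares problems, which we take to be solved exactly, and is then discarded. Each level stores $O(d)$ numbers. Stage $J$ uses at least $NM_0\ge\epsilon_J^{-2}$ samples, so $J=O(\log t)$. The memory, apart from the workspace of the solver, is therefore $O(mr\log t)$ numbers.

### B. Convergence Analysis

Call $P$ *tame* if $f$ is definable in an o-minimal expansion of the real field [11].

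For example, let $P$ be a finite mixture of laws of vectors $\Phi(\xi)$, where the map $\Phi$ and the density of $\xi$ are globally subanalytic. Such a $P$ is tame. Indeed, $\ell$ is semialgebraic. By [12], a parameterized integral of an integrable globally subanalytic function is a finite sum of products of globally subanalytic functions and their logarithms. Hence $f$ is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [11]. This class includes all finite datasets, piecewise polynomial densities on bounded semialgebraic sets, and Gaussian mixtures truncated to a box.

***Theorem 1:*** *Let the samples be i.i.d. and satisfy (2). For fixed $m$, $r$, and $P$, the following hold almost surely as $t\to\infty$.*

*(a) Under Algorithm 1,*

$$
\sigma(W^t)=O\Big(\big(\tfrac{\log^4t}{t}\big)^{\frac{d+2}{3d+4}}\Big),\qquad
f(W^t)-f^*=O\Big(\big(\tfrac{\log^4t}{t}\big)^{\frac{2}{3d+4}}\Big). \tag{8}
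$$

*(b) Suppose that there are $K,\tau>0$ such that*

$$
f(W)-f^*\le K\sigma(W)\quad\text{whenever}\quad f(W)-f^*<\tau. \tag{9}
$$

*Then $\sigma(W^t)$ and $f(W^t)-f^*$ are both $O(\log^2t/\sqrt t)$. Every tame $P$ satisfies (9).*

*(c) If screening is omitted, $f(W^t)$ converges to a possibly random limit $f_\infty$, and $\sigma(W^t)=O((\log^4t/t)^{1/3})$. If $P$ is also tame, then $\sigma(W^t)$ and $|f(W^t)-f_\infty|$ are both $O(\log^2t/\sqrt t)$.*

Screening is ordinary random search [13]. It provides global optimality and the gain over the exponent $1/3$ in (a), and it may need a time exponential in $d$ to take effect. Part (c) shows that the exponent $1/2$ comes from Algorithm 2 alone.

*Proof:* There are five steps: 1) basic inequalities; 2) properties of cells that offer little descent; 3) accuracy of the tests; 4) the cost of one stage; and 5) the rates. Throughout, $\mathbb E$ averages over a new sample, with all matrices held fixed.

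**Step 1: Basic inequalities.** Let $h$ attain $\ell(v,W)$. Comparison with $h=0$ gives $\|v-Wh\|_2\le\|v\|_2$, so

$$
\|h\|_1=\|Wh\|_1\le2\sqrt m\,\|v\|_2\le2^{-1/2}.
$$

If $D$ has zero column sums, each of its columns has Euclidean norm at most $\sqrt2\|D\|$. Hence $\|Dh\|_2\le\|D\|$.

Using $h$ as a coefficient at $U\in\mathbf C$ gives $\ell(v,U)-\ell(v,W)\le\|U-W\|+\frac12\|U-W\|^2$. Subdividing the segment removes the quadratic term. Thus

$$
0\le\ell\le\tfrac12,\qquad |\ell(v,U)-\ell(v,W)|\le\|U-W\|. \tag{10}
$$

If $W=\sum_i\alpha_iZ_i$ is a convex combination of points of $\mathbf C$, then

$$
\sum_i\alpha_i\|v-Z_ih\|_2^2=\|v-Wh\|_2^2+\sum_i\alpha_i\|(Z_i-W)h\|_2^2.
$$

The last sum cannot decrease if $W$ is replaced by another matrix. Therefore, for every reference point $R\in\mathbf C$,

$$
\sum_i\alpha_i\ell(v,Z_i)\le\ell\Big(v,\sum_i\alpha_iZ_i\Big)+\tfrac12\sum_i\alpha_i\|Z_i-R\|^2. \tag{11}
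$$

Both (10) and (11) also hold for $f$.

A cell consists of the matrices $Z$ with unit column sums for which the numbers $Z[a]-(X[a]-\rho)^+$ are nonnegative and sum to at most $M$. This description and (4) give three facts.

- (C1) Every $Z\in\Sigma$ satisfies $Z[a]\ge0$ and $|Z[a]-X[a]|\le M$ for all $a$.
- (C2) If $Z$ has unit column sums, and $Z[a]\ge0$ and $|Z[a]-X[a]|\le\rho$ for all $a$, then $Z\in\Sigma$.
- (C3) We have $\sum_a\beta_a\le1/2$. Thus $X$ is a convex combination of the vertices with weight at least $1/2$ on $V_0$.

At level zero, the pivots of $V_0$ are at least $1/m=M_0$, so $\Sigma^0\subset\mathbf C$. By Statement 3, every tested cell lies in $\mathbf C$. For such a cell, (10) and (C3) give $|G_a|\le1$ for $0\le a\le d$.

**Step 2: Stable cells.** Fix a cell $\Sigma\subset\mathbf C$. Put $g_a=\mathbb EG_a$ and $\mu=\max_{a\ge1}g_a^-$. By (5) and (6),

$$
M\delta(g)=f(X)-\min_{0\le a\le d}f(V_a). \tag{12}
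$$

Let $I(v,\cdot)$ be the affine function that agrees with $\ell(v,\cdot)$ at the vertices. By (11) with $R=V_0$,

$$
s(v,Z):=\ell(v,Z)-I(v,Z)+M^2/2\ge0\qquad(Z\in\Sigma). \tag{13}
$$

Taking $Z=X$ gives $G_0\ge-M/2$. Together with (C3), this yields

$$
g_0^++\sum_{a\ge1}\beta_ag_a^++\mu/2\le\delta(g)+M/2. \tag{14}
$$

Call the cell *stable* if $\delta(g)\le4M$. For a stable cell, (12)–(14) imply that, for all $Z\in\Sigma$,

$$
\mu\le9M,\qquad \mathbb EI(v,Z)\ge f(X)-4M^2,\qquad f(Z)\ge f(X)-\tfrac92M^2. \tag{15}
$$

We derive two consequences of stability.

*Stationarity.* Let $\tilde X=X-\sum_{a:X[a]\le\rho}X[a]B_a$. By (C2), both $\tilde X$ and $2X-\tilde X$ lie in $\Sigma$. Also, $\|\tilde X-X\|\le M/2$. Applying (11) at their midpoint gives

$$
f(\tilde X)+f(2X-\tilde X)\le2f(X)+M^2/4.
$$

By (15), it follows that

$$
f(\tilde X)\le f(X)+5M^2,\qquad f(\tilde X)-f(Z)\le10M^2\quad(Z\in\Sigma). \tag{16}
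$$

Take $U\in\mathbf C$ with $0<\|U-\tilde X\|\le\rho$, and set $Z=\tilde X+\rho(U-\tilde X)/\|U-\tilde X\|$. If $X[a]\le\rho$, then $Z[a]\in[0,\rho]$. Otherwise, $|Z[a]-X[a]|\le\rho$ and $Z[a]>0$. Hence $Z\in\Sigma$ by (C2).

Since $U$ lies between $\tilde X$ and $Z$, inequality (11) with $R=\tilde X$ gives

$$
\frac{f(\tilde X)-f(U)}{\|U-\tilde X\|}\le\frac{f(\tilde X)-f(Z)}\rho+\frac\rho2\le21dM. \tag{17}
$$

Thus $\sigma(\tilde X)\le21dM$.

*The one-sided inequality.* Let $\Sigma'\subset\Sigma$ be a cell with the same pivots, with size $M'=M/(4d)$, and with a center $X'$ such that $f(X')\le f(X)$. We claim that

$$
\mathbb E\,(G_a'-G_a)^-\le\kappa M'\qquad(a\ge1). \tag{18}
$$

By (15), $\mathbb Es(v,X')\le\frac92M^2$. The function $s$ satisfies (11), because it differs from $\ell$ by an affine function. Apply (11) to the vertices of $\Sigma'$ with $R=V_0'$, and use (C3) and $s\ge0$. This gives

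$$
\tfrac12s(v,V_0')\le s(v,X')+\tfrac12M'^2.
$$

Therefore $\mathbb Es(v,V_0')\le10M^2$. Since $I(v,V_a')-I(v,V_0')=M'G_a(v)$, we also have

$$
M'(G_a'-G_a)=s(v,V_a')-s(v,V_0')\ge-s(v,V_0').
$$

As $10M^2/M'=\kappa M'$, this proves (18).

**Step 3: Accuracy of the tests.** Fix a stage $J$. Each test averages $d+1$ functions $Y$, with $|Y|\le2$, over $n$ new samples. These functions are determined by the past, and $\operatorname{Var}Y\le2\mathbb E|Y|$. By Bernstein's inequality, each average $\bar Y$ satisfies

$$
|\bar Y-\mathbb EY|\le2\sqrt{\Lambda\mathbb E|Y|/n}+3\Lambda/n \tag{19}
$$

with conditional probability at least $1-2e^{-\Lambda}$. There are at most $(J+1)\epsilon^{-2}$ tests, so (19) holds for all averages with probability at least $1-\epsilon$. The rest of this step is deterministic on that event.

At level $j$ we have $n\ge NM_j\ge N\epsilon$. Suppose that $\mathbb E|Y|\le u+4\kappa M_j$ for some $u\ge0$. Then $\mathbb E|Y|/n\le4\kappa(1+u/\epsilon)^2/N$, and (7) and (19) give

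$$
|\bar Y-\mathbb EY|\le\frac{u+\epsilon}{10(J+1)}+\frac{\epsilon}{40(J+1)}\le\frac{u+\epsilon}{8(J+1)}. \tag{20}
$$

We prove the following assertion by induction over the tests.

> (T) A move at level $i$ lowers $f$ by at least $M_i^2$. If a test produces no move, its cell is stable.

Consider a test at level $i$, and assume (T) for all earlier tests. The current cells $\Sigma^0\supset\dots\supset\Sigma^i$ have the same pivots and were built in this order. The tests of $\Sigma^0,\dots,\Sigma^{i-1}$ produced no move. These cells are therefore stable, and $f$ is nonincreasing along the successive centers. Hence (18) applies to each consecutive pair.

Fix $a\ge1$ and write $Y_j=G_a^j-G_a^{j-1}$. For $1\le j\le i$, inequalities (18) and (15) give

$$
g_a^j\le g_a^i+\kappa\sum_{k=j+1}^iM_k\le g_a^i+\kappa M_j,\qquad
g_a^{j-1}\ge-9M_{j-1}\ge-\kappa M_j.
$$

Using (18) once more,

$$
\mathbb E|Y_j|=g_a^j-g_a^{j-1}+2\mathbb EY_j^-\le(g_a^i)^++4\kappa M_j.
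$$

The final bound also holds for $j=0$, since $|Y_0|\le1\le4\kappa M_0$.

The estimate $\hat g_a^i$ is the sum of the averages of $Y_0,\dots,Y_i$. We may thus sum (20) with $u=(g_a^i)^+$. For $a=0$, (20) applies directly, because $G_0^i\ge-M_i/2$ implies $\mathbb E|G_0^i|\le(g_0^i)^++M_i$. Dropping the level index, we obtain

$$
|\hat g_a-g_a|\le(g_a^++M)/8\qquad(0\le a\le d). \tag{21}
$$

In particular, $|\hat g_a^--g_a^-|\le M/8$. This is immediate if $g_a\le0$, and it follows from $\hat g_a\ge-M/8$ otherwise. Combining these bounds with (C3) and (14) gives

$$
|\delta(\hat g)-\delta(g)|\le\tfrac18\Big(g_0^++\sum_{a\ge1}\beta_ag_a^++\tfrac52M\Big)\le\frac{\delta(g)+3M}8.
$$

If there is no move, then $\delta(g)\le27M/7<4M$, so the cell is stable.

If there is a move, then $\delta(g)>7M/3$. When $V_0$ is selected, we have $\mu\le M/8$. When $V_a$ with $a\ge1$ is selected, $\hat g_a<0$ and (21) imply $g_a^+\le M/7$, and hence

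$$
g_a\le\hat g_a+M/7\le-\mu+M/8+M/7.
$$

In both cases, the value of $f$ at the selected vertex is within $M^2/2$ of the best vertex value. By (12), $f$ falls by at least $(7/3-1/2)M^2\ge M^2$. This proves (T).

**Step 4: Cost of one stage.** We remain on the event of Step 3. By (T) and (10), there are at most $\epsilon^{-2}/2$ moves. By (C1) and (C2), the cell of size $M_{j+1}$ centered at $W$ lies in $\Sigma^j$ whenever

$$
\max_a|W[a]-X^j[a]|\le M_{j+1}, \tag{22}
$$

where $X^j$ is the center of $\Sigma^j$.

A test without a move at level $j<J$ is therefore followed immediately by a test at level $j+1$. Thus at most $J+1$ tests occur up to and including each next move or the final return. The total is at most $(J+1)(\epsilon^{-2}/2+1)$, which is below the limit, so Algorithm 2 ends at Statement 7.

Let $U_J$ denote its input. By (T), (16), and (17),

$$
\sigma(X_J)\le21d\epsilon,\qquad f(X_J)\le f(U_J)+5\epsilon^2. \tag{23}
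$$

Let $T$ be the sum of the cell sizes over all moves. By (T) and (16),

$$
\epsilon T\le f(U_J)-f(X_J)+5\epsilon^2.
$$

A test at level $j$ uses at most $2NM_j$ samples, so the tests with moves use at most $2NT$ in total.

After a test without a move at level $j<J$, the algorithm returns to that level only if (22) fails. By (C1), the intervening moves must then have total size greater than $M_{j+1}$. For fixed $j$, these periods are disjoint. Hence level $j$ has at most $1+4dT/M_j$ tests without a move. This bound also holds at level $J$, which has exactly one.

Since $\sum_jM_j\le1$ and $5\epsilon\le1$, the number of samples used by Algorithm 2 is at most

$$
2NT+2N\big(1+4d(J+1)T\big)\le10d(J+1)N\Big(2+\frac{f(U_J)-f(X_J)}\epsilon\Big). \tag{24}
$$

We next consider screening, which uses at most $6\Lambda^2\epsilon^{-2}$ samples. Let $W^*$ minimize $f$. A candidate lies in $W^*+\eta(\mathbf C-W^*)$ with probability $\eta^d$, and its cost is then at most $f^*+r\eta$. All candidates miss this set with probability at most $e^{-\Lambda}$.

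By Hoeffding's inequality, each screening average has error greater than $\eta$ with probability at most $2e^{-2\Lambda}$. Since $e^{-\Lambda}\le\epsilon^3/8$, the total failure probability is at most

$$
e^{-\Lambda}+2(\Lambda\epsilon^{-2}+2)e^{-2\Lambda}\le\epsilon.
$$

Outside this event, the acceptance rule gives

$$
f(U_J)\le\min\{f(X_{J-1}),\ f^*+(r+4)\eta\}, \tag{25}
$$

where $X_0$ is the initial matrix.

**Step 5: Rates.** We first show that, for tame $P$ and every real $c$, there is $\tau>0$ such that

$$
|f(W)-c|\le\sigma(W)\quad\text{whenever}\quad|f(W)-c|<\tau. \tag{26}
$$

The argument follows Kurdyka [14]. It uses three facts about o-minimal structures [11]:

- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- A definable family of nonempty sets has a definable selection.
- A definable function of one variable is $C^1$ and monotone on each interval of some finite subdivision.

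If (26) fails, these facts give a $C^1$ curve $W(z)\in\mathbf C$, $0<z<z_0$, with monotone entries, such that $\sigma(W(z))<z$ and $f(W(z))=c\pm z$ with a fixed sign. Following the curve in the direction in which $f$ decreases, we obtain

$$
1\le\sigma(W(z))\,\|W'(z)\|\le z\|W'(z)\|.
$$

The curve therefore has infinite length. This is impossible, because its entries are bounded and monotone. So (26) holds, and $c=f^*$ gives (9).

Since $\sum_J\epsilon_J<\infty$, the Borel–Cantelli lemma shows that (23)–(25) hold almost surely for all large $J$. Every stage is finite. Let $t_J$ be the number of samples used by the end of stage $J$.

Suppose that, for some $q\in[2,3]$,

$$
\big(f(U_J)-f(X_J)\big)^+=O(\epsilon_J^{3-q}). \tag{27}
$$

As $\Lambda_J=O(J)$, (24) shows that stage $J$ uses $O(J^4\epsilon_J^{-q})$ samples, including screening. The sequence $\epsilon_J$ is geometric, so $t_{J+1}=O(J^4\epsilon_J^{-q})$. For $t_J\le t<t_{J+1}$, we have $W^t=X_J$ and $J=O(\log t)$. Hence

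$$
\epsilon_J=O\big((\log^4t/t)^{1/q}\big). \tag{28}
$$

For (a), inequality (25) gives (27) with $q=3-2/(d+2)$. Then (23), (25), and (28) imply (8).

For (b), part (a) shows that (9) applies to $X_J$ for all large $J$. Thus $f(X_J)-f^*\le21Kd\epsilon_J$. Since $f(U_J)\le f(X_{J-1})$, (27) holds with $q=2$, and (28) gives both rates.

For (c), we have $U_J=X_{J-1}$, and (23) and (24) still hold for all large $J$. The positive increments of $f(X_J)$ are summable by (23), so $f(X_J)$ converges. Condition (27) always holds with $q=3$. If $P$ is tame, apply (26) to the realized value $c=f_\infty$. This gives $|f(X_J)-f_\infty|\le21d\epsilon_J$ for all large $J$, so (27) holds with $q=2$. The rates follow from (28). ■

### C. Buffering Strategy

The algorithm in [2, Theorem 1] stores every sample. With that much memory, the stationarity exponent $1/2$ needs no error bound. In *buffered OM-NMF*, stage $J$ runs when $t_J=\lceil100d\Lambda_J\epsilon_J^{-2}\rceil$ samples have arrived. It draws its samples uniformly, with replacement, from those stored.

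***Theorem 2:*** *For i.i.d. samples satisfying (2), and fixed $m$ and $r$, buffered OM-NMF almost surely satisfies $f(W^t)\to f^*$ and $\sigma(W^t)=O(\sqrt{\log t/t})$. Up to time $t$, it solves $O(t^{3/2}\log^{5/2}t)$ nonnegative least-squares problems.*

*Proof:* Fix a stage. Let $\hat f$ be the empirical cost of the stored samples, and put $e=\hat f-f$. By volume comparison, $\mathbf C$ has an $\epsilon^2/8$-net with at most $(1+16r\epsilon^{-2})^d\le\exp(d\Lambda)$ points.

For net points $Z,Z'$ at distance at most $2\epsilon$, (10) and Hoeffding's inequality give

$$
\Pr\{|e(Z)-e(Z')|>\epsilon^2/2\}\le2\exp(-t_J\epsilon^2/32)\le2\exp(-3d\Lambda).
$$

The function $e$ is 2-Lipschitz. Hence, with probability at least $1-2\exp(-d\Lambda)\ge1-\epsilon$,

$$
|e(Z)-e(Z')|\le\epsilon^2\quad\text{for all }Z,Z'\in\mathbf C\text{ with }\|Z-Z'\|\le\epsilon. \tag{29}
$$

Conditionally on the stored samples and the earlier stages, Steps 1–4 apply to $\hat f$. By (29), the second inequality of (16) holds for $f$ with 11 in place of 10, for the points $Z$ used in (17). The first inequality of (17) then gives $\sigma(X_J)\le23d\epsilon$.

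Subdividing segments in (29) shows that $e$ varies by at most $2r\epsilon$ on $\mathbf C$. Consequently,

$$
f(X_J)-f^*\le(r+4)\eta+5\epsilon^2+2r\epsilon.
$$

By (24), the stage solves $O(J^4\epsilon^{-3})$ problems. The claims follow from the Borel–Cantelli lemma and $t_J=\Theta(J\epsilon_J^{-2})$. ■

### D. Optimality of the Rate

The stationarity exponent in Theorems 1(b) and 2 cannot be improved, even when the constants may depend on $P$. The proof uses the classical averaging argument against superefficiency [15].

***Theorem 3:*** *Let $m=2$ and $r=1$. For $p\in[1/4,3/4]$, let $P_p$ give mass $1-p$ to $(1,0)^T/4$ and mass $p$ to $(1,1)^T/(4\sqrt2)$. Write $\sigma_p$ for its stationarity error. Consider any possibly randomized algorithm that computes $W^t\in\mathbf C$ from $t$ i.i.d. samples. The set of $p$ for which $\sqrt t\,\sigma_p(W^t)\to0$ in probability has Lebesgue measure zero.*

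*Proof:* Let $\theta\in[0,\pi/2]$ be the polar angle of $W$, which is a bi-Lipschitz coordinate on $\mathbf C$. Then $32f=(1-p)\sin^2\theta+p\sin^2(\theta-\pi/4)$, and

$$
32\frac{df}{d\theta}=\sqrt{p^2+(1-p)^2}\,\sin(2\theta-2\theta_p),\qquad \theta_p=\tfrac12\arctan\frac p{1-p}.
$$

The angle $2\theta-2\theta_p$ stays in a compact subinterval of $(-\pi,\pi)$, and the direction toward $\theta_p$ is feasible. Thus $\sigma_p(W)\ge c_0|\theta-\theta_p|$ for an absolute constant $c_0>0$. Also, $d\theta_p/dp\ge1/2$. For each $W$, the set $\{p:\sigma_p(W)\le z\}$ therefore has measure at most $c_1z$.

Condition on the number of samples equal to the second atom. The law of $W^t$ then does not depend on $p$. Each of the $t+1$ possible counts has probability at most $c_2/\sqrt t$, uniformly in $p$. Hence, for every $z>0$,

$$
\int_{1/4}^{3/4}\Pr\nolimits_p\{\sigma_p(W^t)\le z/\sqrt t\}\,dp\le(t+1)\frac{c_2}{\sqrt t}\frac{c_1z}{\sqrt t}\le2c_1c_2z.
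$$

By Fatou's lemma, the set in the theorem has measure at most $2c_1c_2z$. Let $z\to0$. ■

## III. OM-NMF for NMF Extensions

Apart from the examples of tameness, the proofs of Theorems 1 and 2 use the loss only through (10) and (11). They therefore cover the following regularized problems on $\mathbf C$, with each least-squares solve replaced by an exact evaluation of the new loss.

### A. Penalties on the Coefficients

Add a lower semicontinuous penalty $\psi(h)\in[0,\infty]$ with $\psi(0)=0$ inside the minimum in (1). Comparison with $h=0$ still gives $\|v-Wh\|_2\le\|v\|_2$. The term $\psi(h)$ cancels in the other comparisons of Step 1, so (10) and (11) remain true.

This includes $l_1$ and $l_2$ penalties, upper bounds on $h$, and cardinality constraints. If $\psi$ is semialgebraic, the examples of tame distributions remain valid.

### B. Tikhonov Penalty on the Bases

The term $\frac\alpha2\|W\|_F^2$ is at most $\alpha r/2$ on $\mathbf C$ and is $\alpha$-Lipschitz. It satisfies (11) with the last term multiplied by $2\alpha$. After adding it to the loss, division by $1+2\alpha r$ restores (10) and (11).

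Our analysis does not cover the Itakura–Saito loss considered in [2], which is unbounded.

## IV. Related Works

This section compares OM-NMF with the closest earlier methods and identifies the ideas it borrows.

### A. Surrogate Methods

Mairal *et al.* [3] analyzed online matrix factorization through quasi-martingales. They proved asymptotic stationarity under a Hessian bound and a condition ensuring unique coefficients. The proof in [2] has the same outline. Zhao and Tan [4] treated outliers, and Lyu *et al.* [5] treated Markovian data.

Lyu [6] obtained rates for regularized surrogate methods. Measured by the unsquared stationarity error of the expected cost, these correspond to $\tilde O(\epsilon^{-8})$ samples, or $\tilde O(\epsilon^{-4})$ when the iterates remain interior [7, Table 1]. Here $\tilde O$ omits logarithmic factors.

### B. Stochastic Gradient Methods

Alacaoglu and Lyu [7] proved the rate $\tilde O(t^{-1/4})$ for a selected iterate of projected stochastic gradient methods, and applied it to online NMF. They assume Lipschitz gradients. Theorem 1 gives larger exponents, almost surely and for the current reported basis, without that assumption.

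On the other hand, [5]–[7] allow dependent data and need only one coefficient computation per sample.

### C. Variance Reduction

SPIDER [8] needs $O(\epsilon^{-3})$ samples under mean-square smoothness. This is optimal among dimension-free bounds [16], which is consistent with Theorem 1(a) because our dimension is fixed. Zhao *et al.* [17] applied variance reduction to matrix factorization of finite datasets.

The results closest to Theorem 1(b) are those of Fatkhullin *et al.* [9] and Masiha *et al.* [10]. They obtain optimal sample complexities under global and local Łojasiewicz inequalities, respectively. In particular, [9] reaches objective accuracy $\epsilon$ with $O(\epsilon^{-2})$ samples under a global, unconstrained version of (9). Both works assume a smooth stochastic oracle. Our contribution is to attain this exponent for the constrained, nonsmooth NMF loss through (18) and (21).

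### D. Direct Search and Multilevel Estimation

Trial points with a quadratic decrease test are standard in direct search [18]. The telescoping estimator comes from multilevel Monte Carlo [19]. Nested reference points appear in [20], and a tree arrangement of gradient differences appears in [21].

Theorem 2 follows the established practice of transferring empirical stationarity through uniform convergence. See [22] for smooth losses and [23] for weakly convex losses.

## V. Comparison With OR-NMF

We compare the two updates analytically. In the proof of [2, Theorem 1], $h^t$ is an optimal coefficient of $v^t$ at $W^{t-1}$, and

$$
W^t=\arg\min_{W\in\mathbf C}\frac1{2t}\sum_{k=1}^t\|v^k-Wh^k\|_2^2. \tag{30}
$$

***Proposition 1:*** *Let $m=2$, $r=1$, and $1/2<p<1$. Let the i.i.d. samples equal $e_1/4$ with probability $p$ and $e_2/4$ otherwise, where $e_1,e_2$ are the coordinate vectors. Run (30) from $W^0=(1-x_0,x_0)^T$ with $0<x_0<1/2$. Almost surely, the Hessians in (30) are bounded away from zero. Nevertheless:*

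1. *With probability $1-p$, $W^t$ is the global maximizer of $f$ for every $t\ge1$.*
2. *With probability $p$, $\limsup_t t^\alpha\sigma(W^t)=\infty$ for every $\alpha>1-1/(2p)$.*

*Proof:* Scaling the data does not change (30), so use the samples $e_1,e_2$. Write $W=(1-x,x)^T$ and $b=1-2x+2x^2$. Direct calculation gives

$$
f=\frac{1-p}2+\frac{(2p-1)x^2}{2b},\qquad \sigma=\frac{df}{dx}=\frac{(2p-1)x(1-x)}{b^2}.
$$

The coefficients of $e_1$ and $e_2$ are $h_1=(1-x)/b$ and $h_2=x/b$. They are bounded, with $h_1\ge1$ for $x\le1/2$ and $h_2\ge1$ for $x\ge1/2$.

Put $A_t=\sum_{k\le t}(h^k)^2$. Then $A_1>0$, and the martingale strong law gives $\liminf A_t/t\ge1-p$. This proves the Hessian claim.

Let $S_t$ be the sum of the increments $h^2-h$ over samples $e_1$ and $h^2+h$ over samples $e_2$. Put $S_t'=2A_t-S_t$, which has the opposite sign pattern. The minimizer in (30) is $x_t=S_t/(2A_t)$, clipped to $[0,1]$.

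If $v^1=e_2$, then $0<h^1<1$, so $S_1'<0$ and $x_1=1$. At $x=1$, both possible increments of $S'$ vanish. Hence $x_t=1$ forever, which proves the first claim.

If $v^1=e_1$, then $A_1>1$ and $S_1,S_1'>0$. When $x_t\le1/2$, the next increment of $S$ is nonnegative. When $x_t>1/2$, we have $S_t>A_t>1$, and the increment is at least $-1/4$. Thus $S_t>0$ for all $t$. By symmetry, $S_t'>0$ for all $t$, so clipping never occurs.

We may assume $\sigma(W^t)\to0$, since otherwise the second claim is immediate. As $A_t\to\infty$, we have $x_{t+1}-x_t\to0$. Therefore $x_t$ tends to 0 or to 1.

If $x_t\to0$, then $A_t/t\to p$, and both possible increments of $S$ equal $(1+o(1))x_t$. Hence

$$
\frac{S_{t+1}}{S_t}=1+\frac{1+o(1)}{2pt},\qquad x_t=t^{1/(2p)-1+o(1)}.
$$

If $x_t\to1$, the same calculation gives $1-x_t=t^{1/(2-2p)-1+o(1)}\to\infty$, which is impossible. Since $\sigma$ is comparable to $x$ near zero, the second claim follows. ■

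The exponent $1-1/(2p)$ tends to zero as $p\downarrow1/2$. Thus (30) guarantees no positive exponent, and its limit need not be a local minimizer. These distributions are tame, so on each of them OM-NMF approaches the global minimum at the rate $O(\log^2t/\sqrt t)$.

## VI. Conclusion

This paper proposed OM-NMF, a one-pass algorithm with logarithmic memory for bounded i.i.d. data. Its objective converges almost surely to the global minimum without nondegeneracy assumptions. Under the error bound (9), and in particular for tame distributions, its stationarity rate is optimal up to logarithms. A buffered version attains the same exponent for every bounded distribution.

The constants are large, and we make no claim about practical speed. It remains open whether logarithmic memory suffices for the exponent $1/2$ on every bounded distribution.
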